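# How Many Stratum-Specific Window Widths Can Be Learned from a Stratified Sample?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A population density can be estimated from a stratified sample by smoothing each stratum with its own window width. We study how closely any estimator can approach the integrated mean squared error of the jointly best window widths. We take $M\ge2$ strata of equal size with equal samples of at least two observations, a normal kernel, and stratum densities with uniformly bounded heights and second moments.

With $n$ observations in all, the best window widths can be matched uniformly up to a constant factor if and only if $M=O(n^{1/5}/\log\log n)$. For more strata, the smallest worst-case ratio of errors is, up to logarithmic factors, $M^{1/2}n^{-1/10}$ until $M=n^{1/2}$, then $n^{3/20}$ until $M=n^{13/20}$, and then $M^{1/3}n^{-1/15}$. The lower bounds hold even when stratum labels, means and variances are known. The best common window width has worst-case ratio of order $n^{4/25}\min(M,n^{4/15})^{2/5}$. This is unbounded already for two strata, but its order cannot be improved by any estimator when stratum sample sizes stay bounded.

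Keywords: *kernel density estimation, stratified sampling, oracle inequality, minimax lower bound*

JEL Classification: C14, C83

## 1 Introduction

For independent and identically distributed data, little is lost by not knowing the best window width of a kernel density estimator. Stone (1984) showed that cross-validation matches it asymptotically for bounded densities, and Goldenshluger and Lepski (2011) give finite-sample oracle inequalities. A stratified sample offers one window width for every stratum, and surveys often have many strata.

Breunig (2006) derived the optimal common window width for a stratified sample and showed that proportional allocation is best for it. He argued that separate smoothing is impractical with many small strata. He also found that the common window sometimes beats windows tuned separately to each stratum. Separate tuning ignores the way the biases of different strata reinforce or cancel one another. The benchmark which dominates both methods is therefore the *jointly* best vector of window widths. Other work on density estimation from surveys includes Samawi et al. (2017), on stratified ranked set samples, and Ye, Liang and Ahmad (2017), on series estimators.

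We ask how far the common window can fall behind this benchmark, and how much of the difference can be recovered from the data. We answer both questions for equal strata with equal samples, a normal kernel, and densities with bounded heights and second moments. The whole difference can be recovered, up to a constant, exactly when $M=O(n^{1/5}/\log\log n)$. Beyond that point the unavoidable loss grows, stays on a plateau between $M=n^{1/2}$ and about $n^{13/20}$, and then grows again. Proposition 4 gives its exact order in three ranges of $M$, and its order to within $(\log n)^{3/4}$ for every $M$.

The closest earlier result we know is that of Devroye and Lugosi (2000). They proved that location-dependent window widths cannot be tuned to within a constant of the optimal $L_1$ error. Comte and Marie (2019) select observation-specific windows, but from a one-parameter family. Both papers concern identically distributed data. The change at $M=n^{1/2}$ resembles the one in convex aggregation (Tsybakov, 2003). Our last lower bound is related to the estimation of a sum of Gaussian mean vectors, most of them zero (Collier and Dalalyan, 2017). We know of no earlier lower bound against the jointly best stratum windows.

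We first set out the model and evaluate the common window. We then construct an estimator and prove lower bounds for all estimators.

## 2 Stratum-Specific Window Widths

Consider $M\ge2$ strata, each with population share $1/M$. From stratum $i$ we draw $m\ge2$ observations $y_{i1},\dots,y_{im}$ with density $g_i$. All $n=Mm$ observations are independent, and their strata are known. The target is $f=M^{-1}\sum_i g_i$. Fix $B\ge13$, and let $\mathcal G$ be the set of $g=(g_1,\dots,g_M)$ satisfying

(A1) $\quad g_i\le1$ and $\int y^2g_i(y)\,dy\le B$ for all $i$.

No smoothness is assumed.

Let $K_h$ be the normal density with mean zero and standard deviation $h$. We write $K_hu$ for the convolution of $K_h$ with $u$. It multiplies the Fourier transform of $u$ by $e^{-h^2\omega^2/2}$. The norm of $L_2(\mathbb R)$ is $\|\cdot\|$. For non-random $\mathbf h=(h_1,\dots,h_M)$ put

$$\hat f_{\mathbf h}(y)=\frac1n\sum_{i=1}^M\sum_{j=1}^mK_{h_i}(y-y_{ij}),\qquad r=r(g)=\inf_{\mathbf h}E\|\hat f_{\mathbf h}-f\|^2 .$$

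Let $r_1(g)$ be the same infimum restricted to $h_1=\dots=h_M$. The quantities of interest are

$$\rho_1=\sup_{g\in\mathcal G}\frac{r_1(g)}{r(g)},\qquad \rho=\inf_{\tilde f}\sup_{g\in\mathcal G}\frac{E\|\tilde f-f\|^2}{r(g)},\tag{1}$$

where $\tilde f$ ranges over all estimators.

Throughout,

$$L=\log n,\qquad x=M/n^{1/5}.$$

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants depending only on $B$, and on $\varepsilon$ where it appears. All statements hold for $n$ larger than such a constant, uniformly in $M$.

Write $V=M^{-1}\sum_ih_i^{-1}$ and $\kappa=1/(2\sqrt\pi)$. Since $\|K_h\|^2=\kappa/h$ and $\|K_hg_i\|\le\|g_i\|\le1$,

$$\frac{\kappa V-1}{n}\le\int \mathrm{Var}\,\hat f_{\mathbf h}(y)\,dy\le\frac{\kappa V}{n}.\tag{2}$$

**Lemma 1:** For every $g\in\mathcal G$ we have $n^{-4/5}\lesssim r\le1$. Moreover, some $\mathbf h\in[n^{-3},n]^M$ satisfies

$$V\lesssim nr,\qquad \Big\|\frac1M\sum_iK_{h_i}g_i-f\Big\|^2\lesssim r.\tag{3}$$

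**Proof:** Letting all windows tend to infinity gives $r\le\|f\|^2\le1$.

If $V>n^{1/5}$, the variance is $\gtrsim n^{-4/5}$ by (2). Otherwise at least half of the windows are at least $n^{-1/5}/2$. For $|\omega|\le B^{-1/2}$, the characteristic function of every $g_i$ has real part at least $1/2$. There the Fourier transform of $f-E\hat f_{\mathbf h}$ has real part at least $\frac14\{1-\exp(-\omega^2n^{-2/5}/8)\}$. The integrated squared bias is then $\gtrsim n^{-4/5}$.

Now take $\mathbf h$ with error at most $2r$. By (2), $V\lesssim nr$, so $1/h_i\le MV\lesssim n^2$. Replace every window larger than $n$ by $n$. This changes $V$ by at most $1/n$ and the mean of the estimator by at most $2n^{-1/2}$ in norm. ◇

### 2.1 The common window width

**Proposition 1:** Under (A1), $\ \rho_1\asymp n^{4/25}\min(M,n^{4/15})^{2/5}$.

**Proof:** Take $\mathbf h$ from Lemma 1. The multiplier of $(I-K_H)K_h$ is at most $\min(1,H^2/h^2)$, which is at most $H/h$. Also $M^{-1}\sum_ih_i^{-2}\le MV^2$. Hence

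$$\|f-K_Hf\|\lesssim r^{1/2}+\min(HV,\,H^2MV^2).$$

Square this, add the variance bound $\kappa/(nH)$ and minimize over $H$. We obtain $r_1\lesssim r+\min(r^{2/3},M^{2/5}r^{4/5})$. Dividing by $r\gtrsim n^{-4/5}$ proves the upper bound.

For the lower bound, let $g_0$ be the convolution of the standard normal density with the density

$$\frac3{8\pi}\Big(\frac{\sin(y/4)}{y/4}\Big)^4.$$

Then $g_0\le1/8$, its mean is $0$, its variance is $13$, and its Fourier transform vanishes outside $[-1,1]$. Also $g_0(y)\asymp(1+|y|)^{-4}$, so $K_hg_0\lesssim g_0$ for $h\le1$.

Put $k=\lceil Mn^{-4/15}\rceil$ and $\theta=k/M$. Then $n^{-4/15}\le\theta\le1/2$ and $1/\theta\asymp\min(M,n^{4/15})$. Let $h_0=n^{-1/5}$, $h=\theta h_0$ and $U(y)=cg_0(y)\cos(y/h)$. Define

$$g_i=g_0+(1-\theta)(I-K_{h_0})U\quad(i\le k),\qquad g_i=g_0-\theta(I-K_h)U\quad(i>k).$$

For a small constant $c$ the perturbations are bounded in absolute value by $g_0$. Their Fourier transforms vanish near zero, so their moments of order $0$, $1$ and $2$ vanish. Thus $g\in\mathcal G$.

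Use window $h$ for the first $k$ strata and $h_0$ for the rest. The bias terms involving $U$ cancel exactly, and $V\le2/h_0$. Therefore $r\lesssim n^{-4/5}$.

On the other hand, $f=g_0+\theta(1-\theta)(K_h-K_{h_0})U$. The second term has norm $\asymp\theta$, and its frequencies satisfy $1/2\le h|\omega|\le2$. A common window $H\ge h$ thus has error $\gtrsim\theta^2\ge\theta^{-2/5}n^{-16/25}$. A common window $H<h$ has error

$$\gtrsim\theta^2(H/h)^4+\frac1{nH}\gtrsim\theta^{-2/5}n^{-16/25}.$$

So $r_1/r\gtrsim\theta^{-2/5}n^{4/25}$. ◇

### 2.2 A data-based estimator

Use $\lceil m/2\rceil$ observations from each stratum as a training sample. The other $n'\ge n/3$ observations form a validation sample. The next lemma is a standard hold-out bound (see Massart, 2007), localized in the manner of Le Cam (1973) and Birgé (1983).

**Lemma 2:** Let a finite family of functions $t\in L_2(\mathbb R)$ with $|t|\le6$, and weights $\Delta_t\ge0$, depend only on the training sample. Suppose that

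$$\sum_t\exp\{-\Delta_t-n'\|t-f\|^2/64\}\le2.\tag{4}$$

Let $\tilde f$ minimize $\|t\|^2-(2/n')\sum t(y_{ij})+16\Delta_t/n'$, the sum being over the validation sample. Then, conditionally on the training sample,

$$E\|\tilde f-f\|^2\lesssim\min_t\{\|t-f\|^2+(1+\Delta_t)/n\}.$$

**Proof:** Put $d_t=\|t-f\|^2$, and let $S_t$ be the centered validation sum of $(t-f)(y_{ij})$. The second moments of the uncentered terms add up to $n'\int(t-f)^2f\le n'd_t$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $Ee^{\pm S_t/8}\le e^{n'd_t/64}$.

By (4), the variable $Z=\max_t(|S_t|/8-n'd_t/32-\Delta_t)$ satisfies $Ee^Z\le4$, so $EZ\le\log4$. For every $t$,

$$2|S_t|/n'\le d_t/2+16(\Delta_t+Z)/n'.$$

Apart from a term free of $t$, the criterion equals $d_t-2S_t/n'+16\Delta_t/n'$. Hence $d_{\tilde f}\le3d_t+64(\Delta_t+Z)/n'$ for every $t$. ◇

We also need a packing bound for polynomial images. The general covering bounds of Zhang and Kileel (2023) involve the ambient dimension. At the single scale needed here, that dependence can be avoided. We use the theorem of Warren (1968): $q\ge M$ real polynomials in $M$ variables, of degree at most $D$, take at most $(4eDq/M)^M$ sign patterns in $\{-1,1\}^q$.

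**Lemma 3:** Let $\Phi$ be a polynomial map of degree at most $D\ge1$ from $\mathbb R^M$ to a real Hilbert space. Suppose that $N$ points of its image lie in a ball of radius $R$ and are at least $R/8$ apart. Then $\log N\lesssim M\log(2D)$.

**Proof:** Normalize the ball to be the unit ball, and project onto the span of the points $z_1,\dots,z_N$. The vectors $(z_a,1)$ have pairwise angles bounded below by an absolute constant. A standard Gaussian linear functional gives two vectors opposite signs with probability equal to their angle divided by $\pi$.

By a union bound, there are $q=M+\lceil C\log N\rceil$ affine functionals which give the $N$ points distinct strict sign patterns. Compose them with $\Phi$. Warren's theorem shows that $w=(\log N)/M$ satisfies $e^w\le4eD(2+Cw)$, which gives the claim. ◇

**Proposition 2:** There is a single estimator $\tilde f$ such that, for every $g\in\mathcal G$,

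$$E\|\tilde f-f\|^2\lesssim r+\min\Big\{r^{2/3},\ \ \Big(\frac{rM}n\Big)^{1/2}L^{3/4},\ \ r^{1/2}\Big(\frac Ln\Big)^{1/4}+\Big(\frac{r^2ML}n\Big)^{1/3}\Big\}.\tag{5}$$

If $M\le n^{1/5}$, it also satisfies

$$E\|\tilde f-f\|^2\lesssim r+\frac{M\log\log n}{n}.\tag{6}$$

**Proof:** We apply Lemma 2 to the union of two families, each contributing at most $1$ to the sum in (4). Let $\hat g_{i,h}$ be the kernel estimate with window $h$ from the training observations in stratum $i$. Let $\mathbf h$ be as in Lemma 1. By (2) and (3), $\bar f=M^{-1}\sum_i\hat g_{i,h_i}$ satisfies $E\|\bar f-f\|^2\lesssim r$.

*The first family.* Let $\hat f^{(p)}$ have Fourier transform equal to the pooled training empirical characteristic function on $[-p,p]$, and zero elsewhere. Let $Q_p$ be the projection which removes the frequencies in $[-p,p]$. The candidates are

$$\hat f^{(p)}+\sum_{l=1}^kc_l\,Q_p\hat g_{i_l,a_l},\quad\text{with values truncated to }[0,1].\tag{7}$$

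Here $1\le p\le n^2$ and $0\le k\le n^2$ are integers, $i_l\le M$, and $c_l,a_l$ are multiples of $n^{-20}$ in $(0,n^3]$. There are at most $n^{2+47k}$ candidates with $k$ terms, so we may take $\Delta_t=50(k+1)L$. Truncation does not increase the distance to $f$.

We have $\|\hat g_{i,h}\|\le h^{-1/2}$ and $\|\partial_h\hat g_{i,h}\|\le h^{-3/2}$. Rounding coefficients in $(0,n^3]$ and windows in $[n^{-3},n]$ to the grid therefore moves (7) by less than $1/n$. We may ignore the rounding.

Put $W=Q_p\bar f$. Then $E\|\hat f^{(p)}+W-f\|^2\lesssim p/n+r$. Suppose that $W$ can be approximated by a sum of at most $k$ terms as in (7), with expected squared error $\zeta$. Lemma 2 then gives

$$E\|\tilde f-f\|^2\lesssim r+\frac{p+kL}n+\zeta.\tag{8}$$

We use three approximations.

(i) Take $k=0$. Since $\|Q_pK_hg_i\|\le e^{-h^2p^2/2}\le1/(hp)$, we have $\zeta=E\|W\|^2\lesssim(V/p)^2+r$. The choice $p=\lceil nr^{2/3}\rceil$ gives the first bound in (5).

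(ii) Keep only the strata with $h_i\le2\sqrt L/p$. There are at most $2MV\sqrt L/p$ of them. Every other stratum has

$$\|Q_p\hat g_{i,h_i}\|^2\le\int_p^\infty e^{-4L\omega^2/p^2}d\omega\le pn^{-4}\le n^{-2}.$$

So (8) is $\lesssim r+p/n+rML^{3/2}/p$. The choice $p=\lceil(nrM)^{1/2}L^{3/4}\rceil$ gives the second bound.

(iii) Use Maurey's sampling argument (Pisier, 1981). Draw a stratum $i$ with probability $1/(MVh_i)$ and form $Vh_iQ_p\hat g_{i,h_i}$. Given the training sample, this has mean $W$. Some average of $k$ such terms therefore lies within squared distance

$$\frac V{kM}\sum_ih_i\|Q_p\hat g_{i,h_i}\|^2$$

of $W$. Its coefficients are at most $Vn\le n^3$. From $e^{-z}\le1/z$,

$$E\|Q_p\hat g_{i,h}\|^2\le e^{-h^2p^2}+\frac2{\pi m}\int_p^\infty e^{-h^2\omega^2}d\omega\le\frac1{h^2}\Big(\frac1{p^2}+\frac1{mp}\Big).$$

Thus $\zeta\le V^2k^{-1}\{p^{-2}+(mp)^{-1}\}$. With $k=\lceil p/L\rceil$, (8) is

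$$\lesssim r+\frac pn+n^2r^2L\Big(\frac1{p^3}+\frac1{mp^2}\Big).$$

The choice $p=\lceil(n^3r^2L)^{1/4}+(n^2r^2ML)^{1/3}\rceil$ gives the third bound. All three choices satisfy $p\le n^2$.

*The second family.* This is used only when $M\le n^{1/5}$. Let

$$\mathcal F=\Big\{M^{-1}\sum_i\hat g_{i,a_i}:\ n^{-1/2}\le a_i\le n\Big\}.$$

If $r\ge n^{-3/4}$, the second bound in (5) is already $\lesssim r$, which gives (6). If $r<n^{-3/4}$, then $1/h_i\le MV\lesssim n^{9/20}$, so $\bar f\in\mathcal F$.

Partition the line into intervals of length $n^{-1/2}$. Let $\Omega$ be the event that no interval contains more than a fraction $3n^{-1/2}$ of the training observations of any stratum. On $\Omega$, for every $h\ge n^{-1/2}$,

$$\hat g_{i,h}\le3\{1+2n^{-1/2}K_h(0)\}\le6.$$

Put $z=3\lceil m/2\rceil n^{-1/2}\ge n^{3/10}$. Each interval has probability $\pi_0\le n^{-1/2}$ in a given stratum. By Chernoff's bound, it violates the condition with probability at most $(e\pi_0\sqrt n/3)^z\le\pi_0\sqrt n\,(e/3)^z$. Summing over intervals and strata gives $P(\Omega^c)\le1/n$. Outside $\Omega$ we leave the second family empty. The candidate (7) with $p=1$ and $k=0$ has bounded error, so $\Omega^c$ contributes $O(1/n)$.

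We next show that $\mathcal F$ is close to a union of polynomial images. Cover the range $[n^{-1},n^2]$ of squared windows by $O(L)$ intervals $[H,2H]$ with $H\ge1/n$. On one of them write $h^2=(2-\xi)H$ with $0\le\xi\le1$. Then

$$e^{-h^2\omega^2/2}=e^{-H\omega^2}\sum_{j\ge0}\frac{(\xi H\omega^2/2)^j}{j!}.$$

The terms with $j>D$ add up to at most $(2/3)^De^{-H\omega^2/4}$. Empirical characteristic functions are bounded by one. So with $D=\lceil4L\rceil$, the function $\hat g_{i,h}$ is within $1/n$ in $L_2$ of a polynomial in $\xi$ of degree $D$. It follows that $\mathcal F$ is within $1/n$ of a union of $(CL)^M$ images of polynomial maps of degree $D$ on $\mathbb R^M$.

By Lemma 3, there is a non-random $d\asymp M\log L$ with the following property. For every $R\ge n^{-1/2}$, an $R/2$-separated subset of $\mathcal F$ contained in a ball of radius $R$ has at most $e^d$ points. Indeed, the polynomial approximants of these points are $R/4$-separated and lie in a ball of radius $2R$.

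Put $\delta=(d/n)^{1/2}$. On $\Omega$, let the second family be a maximal $\delta$-separated subset of $\mathcal F$. By induction on $j$, any ball of radius $2^j\delta$ contains at most $e^{(j+1)d}$ of its points. Therefore

$$\sum_te^{-n'\|t-f\|^2/64}\le e^d+\sum_{j\ge1}e^{(j+1)d-4^{j-1}d/192}\le e^{C'd}$$

for an absolute constant $C'$. We may thus take $\Delta_t=C'd$. When $r<n^{-3/4}$, some member of the family is within $\delta$ of $\bar f$, and Lemma 2 gives (6). ◇

### 2.3 Lower bounds

We arrange the strata in pairs whose densities carry opposite oscillations. Equal windows make the oscillations of a pair cancel. Unequal windows release part of them, and the released parts can be made to reproduce the fine structure of $f$. The best windows then contain information about $f$ which the sample does not.

Let $g_0$ be as in the proof of Proposition 1. A *ripple of order* $p\ge1$ is a real trigonometric polynomial in $\cos2\pi jy$ and $\sin2\pi jy$ with integers $j\ge p$. We call $j$ the index of such a term, and write $|u|_2^2=\int_0^1u^2$. Since the Fourier transform of $g_0$ vanishes outside $[-1,1]$, any ripples $u,v$ satisfy

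$$\int y^ag_0u=0\quad(a=0,1,2),\qquad\int g_0uv=\int_0^1uv,\qquad\|g_0u\|=\|g_0\|\,|u|_2.\tag{9}$$

Let $J=\lfloor M/2\rfloor\ge M/3$. For ripples $s,u_1,\dots,u_J$ bounded in absolute value by $1/4$, define

$$g_{2l-1}=g_0(1+s+u_l),\qquad g_{2l}=g_0(1+s-u_l),\tag{10}$$

and $g_M=g_0(1+s)$ if $M$ is odd. Then $g\in\mathcal G$ and $f=g_0(1+s)$. Every stratum has mean $0$ and variance $13$.

**Lemma 4:** Let the $u_l$ be ripples of order $p$, bounded by $1/4$. For a set $A$ of pairs and windows $a_l\le a_l'$, let

$$s=\frac1M\sum_{l\in A}(K_{a_l}-K_{a_l'})u_l,\tag{11}$$

so that $|s|\le1/4$. Suppose that

$$a_l'\lesssim n^{-1/5},\qquad\frac1M\sum_{l\in A}\frac1{a_l}\lesssim n^{1/5},\qquad|s|_2^2\lesssim\frac pn,\qquad\sum_{l\in A}|u_l|_2\lesssim Mp\,n^{-2/5}.\tag{12}$$

Then the population (10) has $r\lesssim n^{-4/5}$.

**Proof:** For $l\in A$, give strata $2l-1$ and $2l$ the windows $a_l$ and $a_l'$. Give every other stratum the window $n^{-1/5}$. Then $V\lesssim n^{1/5}$, so the variance is $\lesssim n^{-4/5}$. With $\Gamma_hu=K_h(g_0u)-g_0K_hu$, the bias is

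$$\frac1M\sum_i(K_{h_i}g_0-g_0)+\frac1M\sum_iK_{h_i}(g_0s)+\frac1M\sum_{l\in A}(\Gamma_{a_l}-\Gamma_{a_l'})u_l.$$

The first term has norm $\lesssim n^{-2/5}$.

The frequencies of $g_0s$ satisfy $|\omega|\ge p$. So the squared norm of the second term is at most

$$|s|_2^2\,\frac1M\sum_ie^{-h_i^2p^2}\le|s|_2^2\,\frac Vp\lesssim n^{-4/5}.$$

The Fourier transform of $g_0u_l$ lives on the disjoint intervals $[2\pi j-1,2\pi j+1]$ with $|j|\ge p$. There the derivative of $e^{-h^2\omega^2/2}$ is at most $1/|\omega|\le1/p$ in absolute value. Hence $\|\Gamma_hu_l\|\le|u_l|_2/p$, and the third term has norm $\lesssim n^{-2/5}$. ◇

**Lemma 5:** Let $s_1,\dots,s_N$, $N\ge16$, be ripples with $|s_a-s_{a'}|_2^2\ge\sigma$ for $a\ne a'$. Under hypothesis $a$, let the population be (10) with $s=s_a$ and with possibly random $u_l$. Suppose that $r\lesssim n^{-4/5}$ with probability at least $3/4$ under each hypothesis. Let $P_a$ be the resulting law of the sample. If some law $P_0$ satisfies $\mathrm{KL}(P_a,P_0)\le\frac14\log N$ for all $a$, where $\mathrm{KL}$ is the Kullback–Leibler divergence, then $\rho\gtrsim\sigma n^{4/5}$.

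**Proof:** Draw $a$ uniformly. By Fano's inequality (see Tsybakov, 2009), every rule for identifying $a$ errs with probability at least $1-(\frac14\log N+\log2)/\log N\ge1/2$. Apply this to the rule which picks the $g_0(1+s_a)$ nearest to $\tilde f$. With probability at least $1/4$, both $\|\tilde f-f\|^2\ge\|g_0\|^2\sigma/4$ and $r\lesssim n^{-4/5}$ hold. The average of $\|\tilde f-f\|^2/r$ is therefore $\gtrsim\sigma n^{4/5}$. ◇

When the $u_l$ are non-random and common to all hypotheses, we take $P_0$ to be the law under (10) with $s=0$. Bounding each divergence by the $\chi^2$ distance and using (9) gives

$$\mathrm{KL}(P_a,P_0)\le\tfrac43\,n|s_a|_2^2.\tag{13}$$

We use two forms of the Gilbert–Varshamov bound. The set $\{-1,1\}^p$ contains at least $e^{p/8}$ words at mutual Hamming distance at least $p/4$. For $D\ge16$, the set $\{1,\dots,D\}^k$ contains at least $D^k/(2^kD^{k/2})\ge D^{k/4}$ words at mutual distance at least $k/2$. Hypotheses below are always restricted to such a code.

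**Proposition 3:** Under (A1), for every $M$,

$$\rho\gtrsim\Psi:=1+\min(x^{1/2},n^{3/20})+x^{1/3}.\tag{14}$$

In addition, for fixed $0<\varepsilon<1/10$:

(a) if $M\le n^{1/4}$, then $\rho\gtrsim\min(x,1)\log\log n$;

(b) if $n^{1/5+\varepsilon}\le M\le n^{1/2-\varepsilon}$, then $\rho\gtrsim x^{1/2}L^{3/4}$;

(c) if $M\ge n^{1/2}$, then $\rho\gtrsim n^{3/20}L^{1/4}$.

All these bounds remain valid if every stratum is known to have mean $0$ and variance $13$.

**Proof:** Every population used has the form (10), which gives the last assertion.

*Step 1: a constant bound.* Take $u_l=0$, $p=\lceil n^{1/5}\rceil$ and

$$s_\tau=\tfrac18n^{-1/2}\sum_{j=1}^p\tau_j\cos2\pi(p+j)y,\qquad\tau\in\{-1,1\}^p.$$

The common window $n^{-1/5}$ has error $\lesssim n^{-4/5}+|s_\tau|_2^2\lesssim n^{-4/5}$. By (13), Lemma 5 applies with $\sigma\asymp p/n$. Thus $\rho\gtrsim1$.

*Step 2: one pair of windows selects among many frequencies.* Let $M\le n^{1/4}$, and set

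$$k=\min(J,\lfloor n^{1/5}\rfloor),\qquad D=\lfloor L^{1/10}\rfloor,\qquad\beta=D^4,\qquad p=D^2\lceil n^{1/5}\rceil.$$

For $1\le l\le k$ and $1\le d\le D$, put $z_{ld}=1+(d-1)/D+l/p$. The numbers $pz_{ld}$ are distinct integers in $(p,2p]$. Let $\eta=cM(n^{-1}\log D)^{1/2}$, with $c$ a small constant. Define

$$u_l(y)=\eta\sum_{d=1}^De^{2\beta z_{ld}}\cos(2\pi pz_{ld}\,y)\qquad(l\le k),$$

and $u_l=0$ for $l>k$. Then $|u_l|\le\eta De^{4\beta}=Mn^{-1/2+o(1)}\le1/4$.

A hypothesis is a word $(d_1,\dots,d_k)\in\{1,\dots,D\}^k$. Let $A=\{1,\dots,k\}$. For $l\in A$ write $z=z_{ld_l}$, and define the windows by

$$2\pi^2p^2a_l^2=\beta/z,\qquad2\pi^2p^2a_l'^{\,2}=\beta/z+e^{-\beta z}.$$

Both windows are $\asymp n^{-1/5}$. For $z'=z_{ld}$, the coefficient of $\cos(2\pi pz'y)$ in $(K_{a_l}-K_{a_l'})u_l$ is

$$\eta\,e^{-\beta(z'-z)^2/z}\cdot e^{\beta z}\{1-\exp(-z'^2e^{-\beta z})\}.$$

The factor after the dot lies in $[1/2,4]$. So the coefficient is at least $\eta/2$ for $d=d_l$. For every $d$ it is at most $4\eta e^{-D^2(d-d_l)^2/2}$, which is below $\eta/4$ when $d\ne d_l$.

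Define $s$ by (11). Different pairs use different indices, so $|s|_2^2\lesssim k\eta^2/M^2=c^2k(\log D)/n$. Two code words give ripples at squared distance $\gtrsim k\eta^2/M^2$. Since $k\log D\le p$, all the conditions in (12) hold. For small $c$, (13) is at most $\frac1{16}k\log D$. Lemma 5 gives $\rho\gtrsim kn^{-1/5}\log D$, which proves (a).

*Step 3: the windows select among pairs.* We first encode sign vectors as bounded ripples. For an integer $b\ge1$, let

$$F(y)=\Big(\frac{\sin\pi by}{b\sin\pi y}\Big)^2,\qquad F_\tau(y)=\sum_{j=1}^b\tau_jF(y-j/b)\quad(\tau\in\mathbb R^b).$$

The Fourier coefficients of $F$ are $b^{-1}(1-|j|/b)$ for $|j|<b$. Its $b$ translates are non-negative and sum to one, so $|F_\tau|\le\max_j|\tau_j|$. If $\hat\tau$ is the unnormalized discrete Fourier transform of $\tau$, then

$$|F_\tau|_2^2=\frac1{b^2}\sum_{j=0}^{b-1}\{(1-j/b)^2+(j/b)^2\}|\hat\tau_j|^2\ge\frac1{2b}\sum_j\tau_j^2.$$

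For an integer $\nu\ge b$ and $\tau\in\{-1,1\}^b$, put $v_{\nu,\tau}(y)=F_\tau(y)\cos2\pi\nu y$. Its indices lie in $(\nu-b,\nu+b)$, and

$$|v_{\nu,\tau}|\le1,\qquad|v_{\nu,\tau}-v_{\nu,\tau'}|_2^2\ge\frac{\#\{j:\tau_j\ne\tau_j'\}}b.\tag{15}$$

Now take parameters $b\ge T\ge1$, with $b$ an integer, and set

$$\Lambda=e^{32\pi^2T^2},\qquad q=\big\lceil\Lambda M\sqrt{b/n}\,\big\rceil,\qquad\eta=\frac M{8q}\sqrt{b/n},$$

$$k=\Big\lfloor n^{1/5}\Big(\frac{Tx}{bq}\Big)^{1/2}\Big\rfloor,\qquad p=kb,\qquad h=\frac Tp.$$

Suppose that

$$\Lambda\le n^{1/10}\qquad\text{and}\qquad x/q\ge9\cdot4^b.\tag{16}$$

Then $k\ge n^{1/5}$, $\ p\asymp n^{1/5}(bTx/q)^{1/2}$ and $h\lesssim n^{-1/5}$. Also $k2^bq\le M2^b(q/x)^{1/2}\le J$.

Put $\nu_j=p+2bj$ for $1\le j\le k$. For each $j$ and each $\tau\in\{-1,1\}^b$, assign to $q$ pairs the ripple

$$u=\eta K_h^{-1}v_{\nu_j,\tau}.$$

Assign $u=0$ to the remaining pairs. All indices lie in $[p,4p]$, and different $j$ use disjoint indices. On trigonometric polynomials, $K_h^{-1}=\sum_{a\ge0}(-h^2\partial_y^2/2)^a/a!$. By Bernstein's inequality, each differentiation multiplies the supremum norm by at most $8\pi p$. Hence $|u|\le\eta\Lambda\le1/8$.

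A hypothesis is a word $(\tau^1,\dots,\tau^k)\in\{-1,1\}^p$. Let $A$ consist of the $kq$ pairs assigned to $(1,\tau^1),\dots,(k,\tau^k)$, with $a_l=h$ and $a_l'=\sqrt2h$. Then (11) becomes

$$s=\frac18\sqrt{\frac bn}\,(I-K_h)\sum_{j=1}^kv_{\nu_j,\tau^j}.$$

The multiplier of $I-K_h$ lies in $[1/2,1]$ at these indices. So $|s|_2^2\le p/(64n)$, and by (15) two code words give ripples at squared distance $\gtrsim p/n$. The remaining conditions in (12) hold because

$$\frac{kq}{Mh}=\frac{k^2bq}{MT}\le n^{1/5},\qquad kq\eta\Lambda\le Mp\Lambda n^{-1/2}\le Mpn^{-2/5}.$$

The $u_l$ do not depend on the hypothesis, and (13) is at most $p/48$. Lemma 5 gives, under (16),

$$\rho\gtrsim pn^{-1/5}\asymp(bTx/q)^{1/2}.\tag{17}$$

We apply (17) three times.

- Take $b=T=1$. Then $x/q\asymp\min(x,n^{3/10})$. If $x/q\ge9$, we obtain the middle term of (14). Otherwise that term is bounded, and Step 1 suffices.
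- In case (b), choose $T$ so that $\Lambda=n^{\varepsilon/2}$, and take $b=\lfloor\varepsilon L/2\rfloor$. Then $T\asymp L^{1/2}$, $q=1$, $x\ge n^\varepsilon$ and $4^b\le n^{0.7\varepsilon}$. So (16) holds, and (17) proves (b).
- In case (c), take $T=1$ and $b=\lfloor L/10\rfloor$. Then $x/q\asymp n^{3/10}b^{-1/2}$ and $4^b\le n^{0.14}$. So (16) holds, and (17) proves (c).

*Step 4: the oscillating strata cannot be identified.* It remains to prove $\rho\gtrsim x^{1/3}$ for $x\ge1$. Set

$$\theta=x^{-1/3},\qquad p=\lceil M\theta^2\rceil=\lceil n^{1/5}x^{1/3}\rceil,\qquad k=\lfloor J\theta/2\rfloor,\qquad\eta=\frac1{10\sqrt m}.$$

Note that $J\theta\ge n^{1/5}/3$, so $k\asymp M\theta$. Use (15) with $b=p$. Under hypothesis $\tau\in\{-1,1\}^p$, let

$$u=\eta\,v_{2p,\tau},\qquad s=\frac kM(K_{1/p}-K_{2/p})u,\qquad u_l=\xi_lu,$$

where $\xi_1,\dots,\xi_J$ are independent Bernoulli variables with mean $\theta$. All these ripples are bounded by $1/10$.

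The multiplier of $K_{1/p}-K_{2/p}$ lies between a positive constant and $1$ at indices in $[p,3p]$. Hence $|s|_2^2\le\theta^2\eta^2\le p/(100n)$, and two code words give ripples $s$ at squared distance $\gtrsim\theta^2\eta^2\asymp p/n$.

By Chebyshev's inequality, at least $k$ of the $\xi_l$ equal one with probability at least $3/4$. On this event (11) holds, with $A$ consisting of $k$ such pairs. Condition (12) follows from $p\ge n^{1/5}$, $\ kp/M\lesssim M\theta^3=n^{1/5}$ and $k\eta\le M\sqrt{p/n}$. So $r\lesssim n^{-4/5}$ on this event.

Let $P_0$ be the law of $n$ independent draws from $g_0$. The pairs are independent under $P_\tau$. Write $\langle\cdot,\cdot\rangle$ for the inner product on $[0,1]$, and let $\xi,\xi'$ be independent copies of $\xi_1$. By (9), the second moment under $P_0$ of the likelihood ratio of one pair is

$$E\prod_{\pm}\big(1+\langle s\pm\xi u,\ s\pm\xi'u\rangle\big)^m\le E\exp\big(2m|s|_2^2+2m\xi\xi'|u|_2^2\big).$$

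The right side is at most

$$e^{\theta^2/50}\{1+\theta^2(e^{1/50}-1)\}\le e^{3\theta^2/50}.$$

The divergence is at most the logarithm of this second moment. An unpaired stratum contributes at most $m|s|_2^2\le\theta^2/100$. In total, $\mathrm{KL}(P_\tau,P_0)\le3M\theta^2/100\le p/32$. Lemma 5 gives $\rho\gtrsim pn^{-1/5}\ge x^{1/3}$. ◇

### 2.4 The cost of not knowing the window widths

**Proposition 4:** For $M\ge2$ equal strata with $m\ge2$ observations each, under (A1),

$$\Psi\lesssim\rho\lesssim(\log n)^{3/4}\,\Psi,\qquad\Psi=1+\min(x^{1/2},n^{3/20})+x^{1/3},\qquad x=M/n^{1/5}.$$

For fixed $0<\varepsilon<1/10$, the following sharper statements hold.

| Number of strata | Smallest worst-case ratio |
|---|---|
| $M\le n^{1/5}$ | $\rho\asymp1+x\log\log n$ |
| $n^{1/5+\varepsilon}\le M\le n^{1/2-\varepsilon}$ | $\rho\asymp x^{1/2}(\log n)^{3/4}$ |
| $n^{1/2}\le M\le n^{13/20}(\log n)^{-1/4}$ | $\rho\asymp n^{3/20}(\log n)^{1/4}$ |
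| $M\ge n^{13/20}$ | $x^{1/3}\lesssim\rho\lesssim\{x\min(m,\log n)\}^{1/3}$ |

**Proof:** Divide (5) by $r$ and use $r\gtrsim n^{-4/5}$. This gives

$$\rho\lesssim1+\min\{n^{4/15},\ \ x^{1/2}L^{3/4},\ \ n^{3/20}L^{1/4}+(xL)^{1/3}\}.$$

Likewise, (6) gives $\rho\lesssim1+x\log\log n$ for $M\le n^{1/5}$. Since $n^{4/15}=(xm)^{1/3}$, all the upper bounds follow. The lower bounds are those of Proposition 3. ◇

**Corollary 1:** Along any sequence of such designs with $n\to\infty$:

(i) $\rho$ is bounded if and only if $M=O(n^{1/5}/\log\log n)$;

(ii) if $m$ is bounded, then $\rho\asymp\rho_1\asymp n^{4/15}$;

(iii) if $m/\log n\to\infty$, then $\rho/\rho_1\to0$.

**Proof:** For $M\le n^{1/5}$, statement (i) is the first row of the table. For larger $M$, Proposition 3(a) and (14) give $\rho\gtrsim\log\log n$. Statement (ii) follows from the last row and Proposition 1.

For (iii), if $M\le n^{13/20}$ then $\rho\lesssim n^{3/20}L^{3/4}$, whereas $\rho_1\gtrsim n^{4/25}$. If $M>n^{13/20}$, then $\rho/\rho_1\lesssim(L/m)^{1/3}$. ◇

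## 3 Concluding Remarks

The results support Breunig's use of one window for many small strata, and they mark its limits. In the balanced design with a bounded number of observations per stratum, no estimator has a worst-case ratio of smaller order than the best common window. Once the strata contain many more than $\log n$ observations each, an unbounded improvement is possible. Matching the jointly best windows up to a constant requires far larger strata: at least of order $n^{4/5}\log\log n$ observations each.

These are asymptotic worst-case statements. The difficult populations oscillate more rapidly as $n$ grows, and the losses for fixed normal strata may be much smaller. The estimator of Proposition 2 requires a search over a very large family and need not itself have the form $\hat f_{\mathbf h}$. We do not offer it as a practical algorithm.

Some questions remain open. Our bounds differ by a factor $\min(m,\log n)^{1/3}$ in the last row of the table, and by at most $(\log n)^{3/4}$ between its rows. Several arguments use the Fourier decay of the normal kernel, and we have not treated other kernels or unequal strata.
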